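# The Label Price of the Accuracy–Group Robustness Frontier for Black-box Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

The best way to split $n$ training labels among $K$ groups depends on the unknown label distribution. We determine the cost of not knowing this split. The learner is a black box whose predicted probabilities are bounded away from zero, and the label distribution is arbitrary. Risk is excess cross-entropy, with weight $\lambda$ on the worst group and $1-\lambda$ on the average. Unlabelled data and computation are free, and a point may be labelled more than once.

Suppose the best allocation attains risk at most $\varepsilon\le 1/256$. For binary labels and large $n$, the worst-case number of labels needed to attain $2\varepsilon$ without knowing that allocation is

$$\Theta\big(n\cdot\min\{M,\ 1/\lambda+\log M\}\big),\qquad M=\min\{K,1/\varepsilon\}.$$

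Thus any constant weight on robustness reduces the overhead from linear in $M$ to logarithmic. If no point can be labelled twice, the overhead is $\Omega(K)$ whenever $\varepsilon\le\lambda/100$.

The upper bound rests on a *self-play prior*, obtained by repeatedly retraining the learner on labels generated by its own previous output. The procedure returns an ensemble and is not computationally efficient.

## 1 Introduction

The composition of a training set affects which subpopulations a model serves well. Liu et al. (2023) made this an optimization problem, and proposed active learning as a way to solve it.

**Accuracy–Group Robustness Frontier.** Let $A$ be a learning algorithm, and let $D_{\alpha,n}$ contain $\alpha_g n$ examples from group $g$. The best frontier available to $A$ is described by

$$\min_{\alpha}\ \mathbb E\,F_\lambda\big(A(D_{\alpha,n})\big),\qquad F_\lambda=(1-\lambda)\cdot\text{average risk}+\lambda\cdot\text{worst-group risk}.\tag{1}$$

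Liu et al. solve (1) when each group's risk follows a power law with known constants. Their experiments show that uncertainty sampling improves the frontier, but give no guarantee of approaching (1).

**Goal.** *How many labels does it take to match (1) when nothing is assumed about the learning curves or the label distribution?* Drawing $n$ labels from every group and trying all allocations costs about $Kn$. The question is whether anything much better is possible.

**Challenges with Arbitrary Learners.** Labels from one group may be what $A$ needs for another. A learning curve may stay flat until almost $n$ labels have arrived, so small trials need not predict large ones. Finally, a high loss on a group may be due to noise rather than to model error.

**Contributions.**

- **Self-play prior (Section 2).** We associate a prior with any learner that has bounded predictions. On every label distribution, its tempered posterior satisfies a linear inequality relating the labels collected so far to the unknown best allocation. Finding that allocation then becomes an online covering problem.
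- **Matching the frontier (Theorem 1).** For bounded predictions and $n\gtrsim K\eta^{-3}\log^2n$, we match every allocation up to $\delta$ times its worst-group risk, plus $\eta$. This takes $O(n(1/\delta+\log\min\{K,2/\eta\}))$ labels, some of them repeated labels of one point. Groups may be hidden in the pool, provided a known finite class contains their membership probabilities and a small annotated sample is available (Corollary 1).
- **The exact price (Theorems 2 and 3).** For binary labels and large $n$, we determine the optimal worst-case overhead up to constants, for every $\lambda$. For $\varepsilon\le\lambda/100$, we also show that it is at least linear in $K$ without repeated labels.

Appendix A discusses related work.

**Notation and Problem Setup.** There are $K\ge2$ groups with input distributions $Q_1,\dots,Q_K$, which may overlap, and prevalences $\gamma$ in the closed simplex. Labels lie in a finite set $\mathcal Y$. They follow an arbitrary conditional law $p(y|x)$ shared by all groups.

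Fix $b\ge\max\{1,\log|\mathcal Y|\}$. A *predictor* is a conditional law $f$ with $f(y|x)\ge e^{-b}$. Its cross-entropy on group $g$ is $\sigma_g+r_g(f)$, where

$$\sigma_g=\mathbb E_{Q_g}H\big(p(\cdot|x)\big),\qquad r_g(f)=\mathbb E_{Q_g}\mathrm{KL}\big(p(\cdot|x)\,\|\,f(\cdot|x)\big).$$

These are the *noise level* and the *excess risk*, and both lie in $[0,b]$. Put

$$W(f)=\max_g r_g(f),\qquad F_\lambda(f)=(1-\lambda)\langle\gamma,r(f)\rangle+\lambda W(f).$$

For a law $\rho$ on predictors, $r(\rho)$, $W(\rho)$ and $F_\lambda(\rho)$ denote expectations over $f\sim\rho$. We write $|v|$ for the $\ell_1$ norm. All maps are assumed measurable.

A *strategy of size $n$* draws at most $n$ labelled examples and outputs a predictor. It chooses the group of each draw, possibly adaptively and at random. We write $\rho_z^p$ for the law of the output of strategy $z$ when labels follow $p$. We compete with a finite family $\mathcal Z$ of strategies. For (1), $\mathcal Z$ consists of $A$ paired with each vector of group counts summing to $n$, so $\log|\mathcal Z|\le K\log(n+1)$.

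A *procedure* knows $\gamma$, the $Q_g$ and $\mathcal Z$, and has unlimited computation. It pays one unit to obtain a fresh draw from $p(\cdot|x)$ at a point $x$ of its choice.

## 2 Method

The method first builds a pilot model whose worst-group risk is within a constant factor of the benchmark's. It then simulates the benchmark on labels generated by the pilot, and uses real labels to reweight the simulated models.

### 2.1 The Self-play Prior

Given a predictor $f$, pick a strategy uniformly from $\mathcal Z$ and run it on synthetic labels drawn from $f$. This defines a Markov kernel

$$\mathsf S(f,\cdot)=\frac1{|\mathcal Z|}\sum_{z\in\mathcal Z}\rho_z^f,$$

which uses no real labels. For a law $\mu$, let $\mu\mathsf S$ be the law after one step.

Call $(\rho^*,m,c)$ a *comparator* if $\rho^*$ is a law on predictors, $m\in\mathbb R_+^K$, $|m|\le n$, $c\ge0$, and

$$\mathrm{KL}(\rho^*\|\mu\mathsf S)\le c+\mathrm{KL}(\mu'\|\mu)+\langle m,r(\mu')\rangle\quad\text{for all laws }\mu,\mu'.\tag{2}$$

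**Proposition 1 (Simulation cost).** *Let $z\in\mathcal Z$, and let $m_g$ be its expected number of draws from group $g$ under $p$. Then $(\rho_z^p,m,\log|\mathcal Z|)$ is a comparator.*

Now start from the uniform predictor $f_0$ and run a geometric number of generations. The result is the **self-play prior**

$$\pi=\sum_{j\ge0}2^{-j-1}\,\mathsf S^j(f_0,\cdot).$$

It satisfies $\pi\ge\frac12\pi\mathsf S$. Given a sample with $k_g$ independent examples from each group $g$, define the tempered posterior

$$\rho_k(df)\propto\pi(df)\prod_i f(y_i|x_i)^{1/2}.$$

**Proposition 2 (The posterior exposes the benchmark allocation).** *Let $\kappa=1/(4+2b)$. Fix a comparator, a count vector $k$ and $u>0$. With probability at least $1-2e^{-u}$,*

$$\kappa\langle k,r(\rho_k)\rangle\le\langle m,r(\rho_k)\rangle+|k|\,W(\rho^*)+c+\log2+(2+b/2)u.\tag{3}$$

Both proofs are in Appendix B. Inequality (3) has no model-complexity term. If the posterior still errs substantially on the groups already sampled, then it also errs on the groups that the unknown allocation $m$ samples. Its errors therefore point towards $m$.

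### 2.2 Separating Error from Noise

To use (3), we must estimate excess risks. We estimate each $\sigma_g$ once, by labelling a few points repeatedly and averaging their empirical label entropies. Call the estimate $\hat\sigma_g\in[0,b]$.

To *audit* a law $\rho$ at precision $\xi$, average $\mathbb E_{f\sim\rho}[-\log f(y|x)]$ over fresh examples from each group $g$. Subtract $\hat\sigma_g$, add $3\xi$, and clip to $[\xi,2b]$. Call the result $\hat r_g$. If the average and $\hat\sigma_g$ are both accurate to $\xi\le1/5$, then

$$r_g(\rho)+\xi\le\hat r_g\le r_g(\rho)+5\xi.\tag{4}$$

We also need a routine $\mathrm{Game}(\mu,\lambda,T)$, which uses $2T$ fresh labels. Set $\theta=b^{-1}\sqrt{\log K/(KT)}$. For $t=1,\dots,T$:

1. Let $f_t$ be the Bayesian posterior mean under the prior $\mu$, given the earlier training examples. Let $v_t$ be the probability vector with $v_t(g)\propto\exp(\theta\sum_{s<t}e_s(g))$.
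2. Draw a training example from a group sampled from $w_t=(1-\lambda)\gamma+\lambda v_t$.
3. Draw a test example $(x',y')$ from a uniformly random group $g'$. Set $e_t(g)=K\,\mathbf 1\{g=g'\}\,(-\log f_t(y'|x')-\hat\sigma_g)$.

The routine returns $\bar f=T^{-1}\sum_t f_t$.

**Lemma 1.** *Write $\mathrm{osc}$ for maximum minus minimum. If $T\ge4K\log K$, then for every law $\rho$,*

$$\mathbb E F_\lambda(\bar f)\le F_\lambda(\rho)+\frac{\mathrm{KL}(\rho\|\mu)}T+4b\sqrt{\frac{K\log K}T}+\mathrm{osc}(\sigma-\hat\sigma).$$

The proof is in Appendix C.

**Method Summary.** Given $\delta,\eta\in(0,1]$, set $\xi=\eta/10$ and estimate the noise levels to precision $\xi$.

*Stage I (pilot).* Run whichever of the following has the smaller label bound.

- **Halving.** Start with $f=f_0$. Repeat $\lceil\log_2(b/\xi)\rceil$ times: $f\leftarrow\mathrm{Game}(\mathsf S(f,\cdot),1,2n)$.
- **Covering.** Put $\Lambda=\lceil(16/\kappa)\log(4K/\kappa)\rceil$, $T_1=\Lambda n$ and $\nu^1=(n/K,\dots,n/K)$. While $|\nu^t|<T_1$, enlarge the sample to the counts $k^t=\lceil\nu^t\rceil$, audit $\rho_{k^t}$ to obtain $\hat r^t$, and set
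$$\nu_g^{t+1}=\nu_g^t\big(1+\hat r_g^t/(2b)\big).$$
Let $\mu$ be the average of the audited posteriors, and set $f\leftarrow\mathrm{Game}(\mu\mathsf S,1,T_1)$.

*Stage II.* Output $\hat f=\mathrm{Game}(\mathsf S(f,\cdot),\lambda,\lceil3n/\delta\rceil)$.

The output is a weighted ensemble of models that strategies in $\mathcal Z$ trained on synthetic labels.

## 3 Theoretical Analysis: The Price of Reaching the Frontier

**Theorem 1 (Matching every strategy).** *There are absolute constants $C_0,C$ such that the following holds. Let $\lambda\in[0,1]$ and $\delta,\eta\in(0,1]$. Let $\mathcal Z$ be a finite family of strategies of size $n\ge3$, with*

$$n\ge C_0|\mathcal Y|\,(b/\eta)^3\big(K\log^2n+\log|\mathcal Z|\big).\tag{5}$$

*The procedure above uses at most*

$$Cn\Big(\frac1\delta+\min\big\{b\log(bK),\ \log(2b/\eta)\big\}\Big)$$

*labels. For every label distribution $p$ and every $z\in\mathcal Z$,*

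$$\mathbb EF_\lambda(\hat f)\le F_\lambda(\rho_z^p)+\delta\,W(\rho_z^p)+\eta.\tag{6}$$

The proof is in Appendix D. Since $\lambda W\le F_\lambda$, for $\lambda>0$ inequality (6) gives a $(1+\delta/\lambda)$-approximation to (1), up to $\eta$. A strategy of size $n$ is also a strategy of any larger size, so (5) amounts to an additive label cost.

Three variants follow from the same proof.

- **Unbounded learners.** Mix each output with the uniform predictor at weight $\eta/2$. This raises each risk by at most $\eta$ and gives $b=\log(2|\mathcal Y|/\eta)$.
- **Equal noise levels.** Take $\hat\sigma=0$ and use halving. Then $\mathrm{osc}(\sigma-\hat\sigma)=0$, and no relabelling step is needed.
- **Total loss.** Taking $\hat\sigma=0$ in Stage II alone gives (6) with $F_\lambda$ defined from the cross-entropies $\sigma_g+r_g$. The slack $\delta W$ still refers to excess risk.

Liu et al. consider pools with no group annotations, and train an auxiliary "introspection" head on annotated examples. A head that predicts group membership suffices for our guarantee.

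**Corollary 1 (Hidden groups).** *Suppose the procedure knows the pool distribution $P$ but neither $\gamma$ nor the $Q_g$. Suppose the group label has conditional law $q(g|x)$ in a known finite class $\mathcal B$, is independent of $y$ given $x$, and has all prevalences at least $\gamma_{\min}>0$. Under (5), group annotations of*

$$n_a=\max\Big\{1,\Big\lceil\frac{49b^2\log|\mathcal B|}{\gamma_{\min}\eta^2}\Big\rceil\Big\}$$

*random pool points suffice for the conclusion of Theorem 1, with $2\eta$ in place of $\eta$. The competing strategies still sample from the true groups.*

**Definition 1 (Price).** Consider binary labels and learners with predictions in $[1/4,3/4]$, so that $b=\log4$. Let $\mathrm{Price}(K,\varepsilon,\lambda)$ be the infimum of the numbers $\omega$ for which the following holds for all large $n$. For all groups, prevalences and learners $A$, some procedure with at most $\omega n$ labels attains $\mathbb EF_\lambda\le2\varepsilon$ on every $p$ for which (1) is at most $\varepsilon$.

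**Theorem 2 (Optimal overhead).** *Let $K\ge2$, $0<\varepsilon\le1/256$, $\lambda\in[0,1]$ and $M=\min\{K,1/\varepsilon\}$. Up to absolute constants, and with $1/0=\infty$,*

$$\mathrm{Price}(K,\varepsilon,\lambda)\asymp\min\{M,\ 1/\lambda+\log M\}.$$

For average risk alone, the group that supplies the useful labels can hide among groups whose errors do not count. A worst-group term forces the benchmark to be accurate on every group. A large excess risk on any group is then a sign that labels from that group will help.

**Theorem 3 (Repeated labels are necessary).** *Suppose procedures may not label any point twice. If $0<\varepsilon\le\lambda/100$, then $\mathrm{Price}(K,\varepsilon,\lambda)\ge c_0K$ for an absolute constant $c_0>0$.*

Both theorems are proved in Appendix E. Theorem 3 makes precise the concern of Liu et al. that loss-based signals confuse noise with model error.

## 4 Conclusion

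For a black-box learner with bounded predictions, a large label budget and a constant weight on robustness, not knowing the best allocation costs a logarithmic factor in labels. In the worst case this factor is necessary. The guarantee needs no hypothesis class and no scaling law, but it does need information about the noise levels of the groups.

**Future Directions.** Our procedure integrates exactly over synthetic training runs, and we give no efficient implementation. We have not optimized the cubic dependence on $1/\eta$ in (5). We also do not know whether the factor $b$ multiplying $\log(bK)$ is necessary.

## Appendix A. Related Work

**Choosing an allocation.** Rolf et al. (2021) and Liu et al. (2023) optimize allocations under scaling laws. Abernethy et al. (2022) and Shekhar et al. (2021) sample adaptively for worst-group performance, under convexity or regularity assumptions. Aznag et al. (2026) study the estimation of group means. Harding et al. (2026) find minimax sampling plans for means under source costs, and give prediction bounds in terms of pseudo-dimension. Theorem 1 assumes no comparable structure.

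**Multi-distribution learning.** This is the closest line of work. In the realizable case, the overhead over the VC bound is polylogarithmic in $K$ (Blum et al., 2017), and in fact logarithmic (Chen et al., 2018; Nguyen and Zakynthinou, 2018). The agnostic sample complexity is $\tilde\Theta((d+K)/\varepsilon^2)$ for VC dimension $d$ (Haghtalab et al., 2022; Peng, 2024; Zhang et al., 2024). Haghtalab et al. (2025) study the number of adaptive rounds.

These results compare with worst-case bounds for a class. We compare with the actual risk of a given learner, at its best allocation, on the given distribution. That risk reflects any transfer between groups and any inductive bias of the learner.

Hanashiro et al. (2026) prove a penalty of order $K\sqrt d/\varepsilon$ for competing with unknown Bayes errors under zero-one loss. Theorem 3 is a counterpart for our benchmark, and Theorem 1 shows that repeated labels remove the obstacle here. Hanneke and Kpotufe (2022) prove a related limit on adaptation for fixed multitask samples.

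**Techniques.** Lemma 1 combines progressive mixtures (Yang and Barron, 1999) with the game dynamics of Haghtalab et al. (2022). Subtracting a baseline for each group appears in Agarwal and Zhang (2022) and Xie et al. (2023). Proposition 2 uses tempered posteriors (Zhang, 2006) and Catoni's (2007) localization. The covering update follows Alon et al. (2003). The lower bounds use superposition coding (Cover, 1972) and Cuff's (2015) approach to soft covering.

Hopkins et al. (2022) build covers by running a learner on artificial labelings. Griffiths and Kalish (2007) show that iterated learning by posterior samplers converges to their prior. We use iterated learning to construct a prior for a learner that has none. The name "self-play" comes from Liu et al., whose cross-validation procedure is different. To our knowledge, inequality (3) for this prior and the characterization in Theorem 2 are new.

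## Appendix B. Proofs of Propositions 1 and 2

**Proposition 1.** Compare the transcripts of $z$ under $p$ and under $f$. Each draw from group $g$ contributes $r_g(f)$ to the chain rule for KL divergence. Data processing then gives

$$\mathrm{KL}(\rho_z^p\|\rho_z^f)\le\langle m,r(f)\rangle.$$

Apply the chain rule to the joint laws $\mu'(df)\,\rho_z^p(dh)$ and $\mu(df)\,\rho_z^f(dh)$, and pass to their $h$-marginals:

$$\mathrm{KL}\Big(\rho_z^p\,\Big\|\int\rho_z^f\,\mu(df)\Big)\le\mathrm{KL}(\mu'\|\mu)+\langle m,r(\mu')\rangle.$$

Since $\mu\mathsf S\ge|\mathcal Z|^{-1}\int\rho_z^f\,\mu(df)$, inequality (2) follows. ∎

**Proposition 2.** Define

$$\Psi=-\log\mathbb E_{f\sim\pi}e^{-\langle m,r(f)\rangle},\qquad\pi_m(df)=e^{\Psi-\langle m,r(f)\rangle}\pi(df).$$

For every law $\rho$,

$$\mathrm{KL}(\rho\|\pi_m)=\mathrm{KL}(\rho\|\pi)+\langle m,r(\rho)\rangle-\Psi.\tag{7}$$

Apply (2) with $\mu=\pi$ and $\mu'=\pi_m$, and use $\pi\ge\frac12\pi\mathsf S$. This gives

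$$\mathrm{KL}(\rho^*\|\pi)\le c+\log2+\Psi.\tag{8}$$

The quantity $\Psi$ may be of order $n$, but it will cancel.

Let $\ell_f=\log(p(y|x)/f(y|x))\le b$, and let $L(f)$ be the sum of $\ell_f$ over the sample. We need two moment bounds for one example from group $g$.

First, if $p/f\le e^b$, then $\mathrm{KL}(p\|f)\le(2+b)\sum_y(\sqrt p-\sqrt f)^2$ (Yang and Barron, 1998, Lemma 4). Hence

$$\mathbb Ee^{-\ell_f/2}\le1-\kappa r_g(f).$$

Second, $s^2\le(2+b)(e^{-s}-1+s)$ for $s\le b$. This holds because $(e^{-s}-1+s)/s^2$ is decreasing and is at least $1/(2+b)$ at $s=b$. As $\mathbb Ee^{-\ell_f}\le1$, we get $\mathbb E\ell_f^2\le(2+b)r_g(f)$. Using $e^s\le1+s+s^2$ for $s\le1$,

$$\mathbb Ee^{\ell_f/(2+b)}\le1+\frac{2r_g(f)}{2+b}.$$

By independence, Jensen's inequality and Markov's inequality, each of the following fails with probability at most $e^{-u}$:

$$\mathbb E_{f\sim\pi_m}e^{\kappa\langle k,r(f)\rangle-L(f)/2}\le e^u,\qquad\mathbb E_{f\sim\rho^*}L(f)\le2|k|W(\rho^*)+(2+b)u.\tag{9}$$

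Suppose both hold. The Donsker–Varadhan inequality, the first bound in (9), and (7) give

$$\kappa\langle k,r(\rho_k)\rangle\le\Big[\tfrac12\mathbb E_{\rho_k}L+\mathrm{KL}(\rho_k\|\pi)\Big]+\langle m,r(\rho_k)\rangle-\Psi+u.$$

The tempered posterior minimizes the bracket over all laws, so we may replace $\rho_k$ by $\rho^*$ inside it. By (8) and the second bound in (9), the bracket is then at most

$$|k|W(\rho^*)+(1+b/2)u+c+\log2+\Psi.$$

This proves (3). ∎

## Appendix C. Proof of Lemma 1

On the training examples, $\prod_t f_t(y_t|x_t)=\mathbb E_{f\sim\mu}\prod_t f(y_t|x_t)$. Donsker–Varadhan therefore gives

$$\sum_t-\log f_t(y_t|x_t)\le\sum_t\mathbb E_{f\sim\rho}[-\log f(y_t|x_t)]+\mathrm{KL}(\rho\|\mu).$$

Add $\sum_t\log p(y_t|x_t)$ to both sides and take expectations. Since $\langle w_t,r(\rho)\rangle\le F_\lambda(\rho)$,

$$\mathbb E\sum_t\langle w_t,r(f_t)\rangle\le TF_\lambda(\rho)+\mathrm{KL}(\rho\|\mu).\tag{10}$$

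Given the past, $e_t(g)$ has mean $\bar e_t(g)=r_g(f_t)+\sigma_g-\hat\sigma_g$ and second moment at most $Kb^2$. Also $|e_t(g)|\le Kb$ and $2\theta Kb\le1$. The usual exponential-weights bound gives

$$\mathbb E\Big[\max_g\sum_te_t(g)-\sum_t\langle v_t,e_t\rangle\Big]\le\frac{\log K}\theta+\theta TKb^2.$$

The inequality $e^s\le1+s+s^2$ also gives $\mathbb E\exp\big(\theta\sum_t(\bar e_t(g)-e_t(g))\big)\le\exp(\theta^2TKb^2)$ for each $g$. So $\mathbb E\max_g\sum_t(\bar e_t(g)-e_t(g))$ satisfies the same bound. Adding the two bounds,

$$\mathbb E\max_g\sum_tr_g(f_t)\le\mathbb E\sum_t\langle v_t,r(f_t)\rangle+4b\sqrt{KT\log K}+T\,\mathrm{osc}(\sigma-\hat\sigma).$$

Convexity gives $r_g(\bar f)\le T^{-1}\sum_tr_g(f_t)$. Combining this with the last display and (10) proves the lemma. ∎

## Appendix D. Proofs of Theorem 1 and Corollary 1

We prove that, for every comparator,

$$\mathbb EF_\lambda(\hat f)\le F_\lambda(\rho^*)+\delta W^*+c/n+9\xi,\qquad W^*=W(\rho^*).\tag{11}$$

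Theorem 1 then follows from Proposition 1, since (5) gives $\log|\mathcal Z|\le\xi n$. Throughout, $C_0$ is large and $\beta=\xi/b$. Note that (5) implies $\log(Kb/\eta)=O(\log n)$ and $4b\sqrt{K\log K/n}\le\xi$.

**Step 1: estimation and label count.** The empirical entropy of $j$ independent labels of one point has bias at most $|\mathcal Y|/j$. Indeed, its bias is the expected KL divergence of the empirical law from the true law, which is at most the expected $\chi^2$ divergence.

From each group draw $\lceil2b^2\xi^{-2}\log(2K/\beta)\rceil$ points, and label each $\lceil2|\mathcal Y|/\xi\rceil$ times. By Hoeffding's inequality, $\max_g|\hat\sigma_g-\sigma_g|\le\xi$ except with probability $\beta$.

Each covering round multiplies $|\nu|$ by at least $1+\xi/(2b)$ and at most $2$. The number of rounds is therefore

$$J\le J_{\max}=\lceil(4b/\xi)\log\Lambda\rceil.$$

Moreover, $|\nu^{J+1}|\le2T_1$, and $|k^t|\le T_1+K\le2T_1$ for $t\le J$. Use $\lceil b^2\xi^{-2}\log(2KJ_{\max}/\beta)\rceil$ examples per group in each audit. All audit averages are then accurate to $\xi$, except with probability $\beta$.

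By (5), noise estimation and audits together use $O(n)$ labels. Halving uses $O(n\log(2b/\eta))$ labels, covering uses a further $O(T_1)=O(nb\log(bK))$, and Stage II uses $O(n/\delta)$. Only one of halving and covering is run, so the label bound follows.

View the covering sample as prefixes of $K$ independent streams, one per group. Apply Proposition 2 to every $k\in\{0,\dots,2T_1\}^K$, with

$$u=K\log(2T_1+1)+\log(2/\beta).$$

Except with probability $\beta$, inequality (3) holds for all these $k$, including the adaptively chosen $k^t$. By (5),

$$\log2+(2+b/2)u\le\xi n,\qquad\log J_{\max}\le\xi n.$$

The three failure events add at most $3\beta b=3\xi$ to the expected risk. They are determined before any game is played. We condition on all data drawn before the games and assume that none of them occurs. In every game, the last two terms of Lemma 1 then sum to at most $3\xi$.

**Step 2: halving.** Apply (2) with $\mu=\mu'$ equal to the point mass at $f$:

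$$\mathrm{KL}(\rho^*\|\mathsf S(f,\cdot))\le c+nW(f).\tag{12}$$

By Lemma 1, each iteration satisfies

$$\mathbb EW(f_{\rm new})\le W^*+\tfrac12\mathbb EW(f_{\rm old})+\frac c{2n}+3\xi.$$

Since $W(f_0)\le b$, the pilot satisfies $\mathbb EW(f)\le2W^*+c/n+7\xi$.

**Step 3: covering.** Put $B=T_1(2W^*+2\xi)+c$. Use (3) and (4), together with $\nu^t\le k^t$, $|\nu^t|<T_1$ and $5\kappa\le1$. For every $t\le J$,

$$\kappa\langle\nu^t,\hat r^t\rangle\le\langle m,\hat r^t\rangle+B.$$

We claim that $\langle m,\hat r^t\rangle\le B$ for some $t\le J$. Otherwise $\langle m,\hat r^t\rangle\ge\frac\kappa2\langle\nu^t,\hat r^t\rangle$ in every round. Consider the potential

$$\Phi_t=\sum_gm_g\log(\nu_g^t/\nu_g^1).$$

Since $\log(1+s)\ge s/2$ on $[0,1]$,

$$\Phi_{t+1}-\Phi_t\ge\frac{\langle m,\hat r^t\rangle}{4b}\ge\frac{\kappa\langle\nu^t,\hat r^t\rangle}{8b}=\frac\kappa4\big(|\nu^{t+1}|-|\nu^t|\big).$$

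Summing gives $\Phi_{J+1}\ge\kappa(\Lambda-1)n/4$. On the other hand, $\nu_g^{J+1}/\nu_g^1\le2\Lambda K$, so $\Phi_{J+1}\le n\log(2\Lambda K)$.

Let $y=\log(4K/\kappa)\ge\log48$. Then $16y/\kappa\le\Lambda\le17y/\kappa$, and hence

$$\kappa(\Lambda-1)/4>3y>\log(2\Lambda K).$$

This is a contradiction, and the claim follows.

Take such a round $t$ and apply (2) with $\mu'=\rho_{k^t}$. We have $\mathrm{KL}(\rho_{k^t}\|\mu)\le\log J$ and $r(\rho_{k^t})\le\hat r^t$. Therefore

$$\mathrm{KL}(\rho^*\|\mu\mathsf S)\le c+\log J+B\le T_1(2W^*+3\xi)+2c.$$

Lemma 1 now gives $\mathbb EW(f)\le3W^*+2c/n+6\xi$.

**Step 4: Stage II.** Either pilot satisfies $\mathbb EW(f)\le3W^*+2c/n+7\xi$. By (12) and Lemma 1 with $T\ge3n/\delta$,

$$\mathbb EF_\lambda(\hat f)\le F_\lambda(\rho^*)+\frac{\delta}{3n}\big(3c+3nW^*+7n\xi\big)+3\xi\le F_\lambda(\rho^*)+\delta W^*+\frac cn+6\xi.$$

Adding the failure events proves (11). ∎

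**Corollary 1.** Run Bayesian prediction of the group label on the annotated points, with a uniform prior on $\mathcal B$. Let $\tilde q$ be the average of the $n_a$ successive predictors. The argument for (10), together with convexity, gives

$$\mathbb E\,\mathbb E_P\mathrm{KL}(q\|\tilde q)\le\frac{\log|\mathcal B|}{n_a}.$$

Let $\tilde\gamma$ and $\tilde Q_g$ be the prevalences and group distributions induced by $P$ and $\tilde q$. The chain rule gives

$$\mathbb E_P\mathrm{KL}(q\|\tilde q)=\mathrm{KL}(\gamma\|\tilde\gamma)+\sum_g\gamma_g\mathrm{KL}(Q_g\|\tilde Q_g).$$

Let $\zeta$ be the largest of the $K+1$ divergences on the right. Then $\mathbb E\zeta\le(\eta/(7b))^2$.

Run the procedure with $\tilde\gamma$ and $\tilde Q_g$, and mark the corresponding risks with tildes. By Pinsker's inequality, uniformly over predictors,

$$|\tilde r_g-r_g|\le b\sqrt\zeta,\qquad|\tilde F_\lambda-F_\lambda|\le2b\sqrt\zeta.$$

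Now repeat the proof of Proposition 1, comparing the true run of $z$ with a simulation on the estimated groups. A draw from group $g$ contributes at most

$$\zeta+r_g(f)\le\tilde r_g(f)+\zeta+b\sqrt\zeta.$$

Thus the true output law $\rho_z^p$ is a comparator in the estimated problem, with $c=\log|\mathcal Z|+n(\zeta+b\sqrt\zeta)$. Apply (11) and convert back to the true risks. The total additional error is at most $\zeta+6b\sqrt\zeta$, whose expectation is at most $\eta$. ∎

## Appendix E. Proofs of Theorems 2 and 3

### E.1 Upper bound

A benchmark with $F_\lambda\le\varepsilon$ has $W\le\min\{\varepsilon/\lambda,b\}$. Apply Theorem 1 with $\eta=\varepsilon/2$ and $\delta=\frac12\max\{\lambda,\varepsilon/b\}$. Condition (5) holds for large $n$, so

$$\mathrm{Price}=O\big(\min\{1/\lambda,1/\varepsilon\}+\log M\big).$$

Alternatively, draw $n$ examples from each group and run all allocations on prefixes of these samples. Estimate the noise levels, and apply Lemma 1 with $T=n$ and the uniform prior on the resulting predictors. This gives $\mathrm{Price}=O(K)$. The two bounds together give the upper bound in Theorem 2.

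### E.2 Codebooks that look random

All parameters other than $n$ are now fixed, and $n\to\infty$. The input space $X$ is a union of finitely many disjoint *blocks* of $n^3$ points, and each group is uniform on a block. Unused group indices are copies of existing groups with prevalence zero. We write $p(x)$ for $p(1|x)$.

A *table* is a map $t:X\to\{\pm1\}^d$. Fix a finite set of *probes* $\phi:\{\pm1\}^d\to[1/4,3/4]$. A query $(x,\phi)$ returns a fresh $\mathrm{Bernoulli}(\phi(t(x)))$ variable and has *cost* $\mathrm{osc}(\phi)^2$. Let $h$ be a fixed positive multiple of $n$. An adaptive algorithm is *limited* if it always makes at most $n^2$ queries, of total cost at most $h/100$.

**Lemma 2.** *For large $n$ there is a codebook of $\lceil e^h\rceil$ tables $t_\theta$ with the following properties, where $\theta$ is uniform and the $o(1)$ terms are uniform over algorithms.*

*(a) The transcripts of a limited algorithm under $t_\theta$ and under a uniformly random table are within $o(1)$ in total variation.*

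*(b) A limited algorithm identifies $\theta$ with probability $o(1)$.*

*(c) The first signs of any two codewords differ on at least a third of each block.*

*Proof.* Draw the codewords independently and uniformly. Property (c) holds with probability $1-o(1)$, by Hoeffding's inequality and a union bound.

For the other properties, condition on the algorithm's random seed. Let a reference experiment answer each query using the midpoint of the range of $\phi$. Let $Z_t(\tau)$ be the likelihood ratio of a transcript $\tau$ under $t$ against this reference. It does not depend on the algorithm.

The $\chi^2$ divergence of one answer is at most twice its cost. So a limited algorithm has $\mathbb E_{\rm ref}Z_t^2\le e^{h/50}$. With $\tilde Z_t=Z_t\mathbf 1\{Z_t\le e^{h/4}\}$, this gives

$$\mathbb E_{\rm ref}(Z_t-\tilde Z_t)\le e^{-h/5}.\tag{13}$$

Fix $\tau$. By Hoeffding's inequality, the codebook average of $\tilde Z_t(\tau)$ is within $1/n$ of its mean over all tables, except with probability $2\exp(-2e^{h/2}/n^2)$. There are only $\exp(O(n^2\log n))$ transcripts of length at most $n^2$. Hence some codebook satisfies (c) and all these approximations at once.

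For that codebook, the total variation in (a) is at most $1/n+e^{-h/5}$, by (13). The success probability in (b) is at most $e^{h/4}/e^h+e^{-h/5}$. ∎

We use two further facts.

**(F1) Accurate prediction decodes.** Suppose that on some block, $p$ is a known function plus $a$ times the first sign of $t_\theta$. Then a predictor with excess risk below $a^2/2$ on that block determines $\theta$. Indeed, by Pinsker's inequality its mean squared distance from $p$ is below $a^2/4$. By (c), distinct candidates for $p$ are at mean squared distance at least $4a^2/3$.

**(F2) Likelihood separates.** Suppose $p,p'$ take values in $[1/4,3/4]$ and are at mean squared distance at least $s$ on a block. Their Hellinger affinity per example is then at most $1-s/3$. So $n$ examples drawn under $p$ give $p'$ at least as high a likelihood with probability at most $e^{-ns/3}$.

Put $n'=\lfloor n/6400\rfloor$. In each construction we draw $p$ at random from a family on which (1) is always at most $\varepsilon$. A procedure that meets Definition 1 must then have average risk at most $2\varepsilon$.

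### E.3 The bound $\Omega(\min\{M,1/\lambda\})$

Let $D=\lfloor\min\{K-1,1/\varepsilon,1/\lambda\}\rfloor$, so that $D\ge\frac12\min\{M,1/\lambda\}$ and $D\ge1$. Use one main block of prevalence $1$ and $D$ rare blocks of prevalence $0$. Set

$$a_0^2=16\varepsilon,\qquad a^2=\varepsilon D/16.$$

Both amplitudes are at most $1/4$. Take a codebook with $d=1$ and $h=na^2/8$, and choose a rare block $\ell$ uniformly. Define

- $p=\frac12+a_0t_\theta$ on the main block;
- $p=\frac12+at_\theta$ on block $\ell$;
- $p=\frac12\pm a$, with independent uniform signs, on the other rare blocks.

The learner estimates $\theta$ by maximum likelihood from the block it is given. It predicts the decoded function on the main block and $1/2$ elsewhere. With all $n$ labels allocated to $\ell$, it errs with probability at most $\lceil e^h\rceil e^{-4na^2/9}=o(1)$, by (F2). Its risk is at most $4\lambda a^2+o(1)\le\varepsilon$.

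Consider a procedure with $N\le10^{-7}nD$ labels. Stop it just before its $(n'+1)$-st request in block $\ell$. Given $\ell$ and the other signs, the stopped procedure is limited, since its cost is at most

$$4a_0^2N+4a^2n'\le h/100.$$

If $t_\theta$ is replaced by a uniformly random table, the transcript of the unstopped procedure is independent of $\ell$. It is then stopped with probability at most $N/(Dn')\le0.01$. By (a), the same holds under $t_\theta$, up to $o(1)$.

By (b) and (F1), the probability that it is not stopped and has main-block risk below $8\varepsilon$ is $o(1)$. Since $F_\lambda$ is at least the main-block risk, $\mathbb EF_\lambda\ge(0.99-o(1))\,8\varepsilon>2\varepsilon$. Hence $\mathrm{Price}\ge10^{-7}D$.

### E.4 The logarithmic bound

Let $L\ge1$ satisfy $16^L\le\min\{K,\lambda/(1024\varepsilon)\}$. We show that $\mathrm{Price}=\Omega(L)$.

**Construction.** Index $16^L$ equally prevalent blocks by the leaves of a $16$-ary tree, and choose a leaf $\ell$ uniformly. Let $X_j$ be the union of the blocks below its ancestor at depth $j$. Thus $X=X_0\supset\dots\supset X_L$, and $X_L$ is block $\ell$. Let $d(x)$ be the largest $j$ with $x\in X_j$.

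Set $a_j=4^{-j}/8$ and $h_j=na_j^2/8$. For each $j=0,\dots,L$, take a codebook from Lemma 2 with parameter $h_j$ and signs indexed by $j,\dots,L$. Choose independent uniform codewords $t^0,\dots,t^L$ from these codebooks, and define

$$p(x)=\frac12+\sum_{i=0}^La_i\,t^{\min\{i,d(x)\}}(x,i).$$

This lies in $[1/3,2/3]$. The table $t^j$ affects only labels in $X_j$. Given $\ell$ and the other tables, a label request in $X_j$ is a query to $t^j$ with a probe from a fixed finite set. Its oscillation is at most $2\sum_{i\ge j}a_i\le8a_j/3$, so its cost is at most $8a_j^2$. Any $n'$ such requests therefore cost at most $h_j/100$.

**The best allocation succeeds.** On block $\ell$ we have $p(x)=\frac12+\sum_ia_it^i(x,i)$. The learner treats the block it is given as $\ell$, estimates all codewords by maximum likelihood, and outputs the resulting function.

Suppose a wrong list of codewords first differs from the truth at level $j$. On a third of block $\ell$, its label probability differs from $p$ by at least

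$$2a_j-2\sum_{i>j}a_i\ge4a_j/3.$$

Its mean squared distance from $p$ is thus at least $a_j^2/2$. There are at most $2^{L+1}\exp(16h_j/15)$ such lists. By (F2), the probability of error is at most

$$\sum_j2^{L+1}\exp\big(2na_j^2/15-na_j^2/6\big)=o(1).$$

So (1) is $o(1)$ for every $p$ in the family.

**A successful procedure must sample $X_L$.** Suppose $\mathbb EF_\lambda\le2\varepsilon$. Since $\lambda a_L^2\ge16\varepsilon$, Markov's inequality shows that the risk on block $\ell$ is below $a_L^2/2$ with probability at least $3/4$.

Condition on $\ell$ and $t^0,\dots,t^{L-1}$, and apply (b) and (F1) to $t^L$. It follows that, with probability at least $3/4-o(1)$, the procedure makes more than $n'$ requests in $X_L$. It then makes more than $n'$ requests in every $X_j$.

**Each level wastes labels.** Fix $j<L$, and condition on $X_j$ and $t^0,\dots,t^{j-1}$. This determines $p$ outside $X_j$, and also the terms with $i<j$ inside $X_j$. Stop the procedure just before its $(n'+1)$-st request in $X_j$.

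Replace $t^j,\dots,t^L$ by uniformly random tables, one at a time. In each replacement, the stopped procedure is a limited algorithm for the table being replaced, given $\ell$ and the other tables. By (a), the joint law of $\ell$ and the transcript changes by $o(1)$ in total.

After these replacements, the signs at levels $i\ge j$ in $X_j$ are independent and uniform, whatever $\ell$ is. The transcript is therefore independent of which of the $16$ children is $X_{j+1}$. In expectation, at most $n'/16$ of the stopped procedure's requests lie in $X_{j+1}$. So in the original experiment, at most $n'/2$ of them lie there with probability at least $7/8-o(1)$.

Combine this with the previous step. With probability at least $5/8-o(1)$, the procedure makes at least $n'/2$ requests in $X_j\setminus X_{j+1}$. These sets are disjoint for different $j$. The expected number of labels is therefore at least $Ln'/4$ for large $n$.

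**Combining the bounds.** If $1/\lambda\ge\log M$, or if $M$ is at most a suitable absolute constant, Section E.3 already gives the lower bound in Theorem 2. Otherwise,

$$\frac\lambda{1024\varepsilon}\ge\frac M{1024\log M}\ge\sqrt M.$$

We may then take $L=\lfloor\log_{16}\sqrt M\rfloor$, and $1/\lambda+\log M\le2\log M=O(L)$. This proves Theorem 2. ∎

### E.5 Proof of Theorem 3

Use $K$ equally prevalent blocks and a codebook with $d=1$, $a=1/4$ and $h=na^2/8$. Choose a block $\ell$ uniformly. Let $p=\frac12+at_\theta$ on block $\ell$, and $p=\frac12$ elsewhere. With all $n$ labels allocated to $\ell$, maximum likelihood recovers $p$ with probability $1-o(1)$, by (F2). So (1) is $o(1)$.

Consider a procedure that uses $N\le10^{-7}nK$ labels, all at distinct points. Stop it just before its $(n'+1)$-st request in block $\ell$. The stopped procedure is limited, since $4a^2n'\le h/100$.

Under a uniformly random table, labels at distinct points are independent fair coins in every block. The transcript of the unstopped procedure is then independent of $\ell$, so it is stopped with probability at most $N/(Kn')\le0.01$.

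By (a), (b) and (F1), its risk on block $\ell$ is at least $a^2/2=1/32$ with probability at least $0.99-o(1)$. Hence $\mathbb EF_\lambda\ge0.03\lambda>2\varepsilon$ for large $n$, and $\mathrm{Price}\ge10^{-7}K$. ∎
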